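# Interaction Surplus Is a Hypergraph Cut up to the Squared Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The DIP decomposition assigns an interaction surplus to every split of the features into two groups. We ask whether these exponentially many numbers describe a single interaction structure. For independent features they are the cuts of one weighted hypergraph. For general dependent features they can be arbitrary. We show that the cut structure survives, up to a factor independent of the number of features, for all nondegenerate Gaussian features and for high-temperature Ising and Potts models. For every square-integrable target, one explicit hypergraph gives the surplus of every partition, into any number of groups, within a factor $\kappa^2$. In the Gaussian case, $\kappa$ is the condition number of the covariance. The factor is attained, and no hypergraph can guarantee less than $(1+\kappa^2)/2$. When groups overlap, the topology of the model class matters. The same hypergraph is accurate within a model-dependent constant times $\kappa^{L+1}$, where $L$ is the Leray number of the model. The exponent two holds exactly for decomposable models.

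## 1 INTRODUCTION

Global explanations are often used to find out which features act together on a target. The DIP decomposition of König, Günther and von Luxburg (2024) makes this precise for dependent features. For a split into groups $J$ and $\bar J$, its *interaction surplus* $\mathrm{Int}(J,\bar J)$ is the predictive power lost when the predictor must be a function of $X_J$ plus a function of $X_{\bar J}$.

Each split has its own surplus, obtained from its own model fit. It is tempting to read these numbers as views of one structure: certain sets of features interact, each with a certain strength, and a split pays for the sets that it separates. For independent features this reading is exact, and the strengths are the Sobol' variances. This paper asks how much of it remains true under dependence.

A small example shows the difficulty. Two sensors $X_1,X_2$ measure temperature, and two sensors $X_3,X_4$ measure pressure. The readings are centered Gaussians of equal variance, with correlation $0.5$ within each pair and $0$ between the pairs. The target is $(X_1+X_2)(X_3+X_4)$. Every set separated by the split $12|34$ is also separated by $13|24$ or $14|23$. So the first surplus should be at most the sum of the other two. In fact, the three surpluses are 100%, 10% and 10% of the target's variance.

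Section 4 shows that without assumptions the surpluses obey no such rules at all. Section 5 constructs a hypergraph for a large class of dependent features, and Section 6 shows that its cuts approximate all surpluses at once. Section 7 draws consequences for DIP, and Section 8 treats overlapping groups.

**Contributions**

- We construct an interaction hypergraph whose cuts give the surplus of every partition within a factor $\kappa^2$. The factor does not depend on the target, the number of features or the number of groups (Theorem 7).
- We show that this factor is attained, and that it is optimal among all hypergraphs up to a factor of two (Example 2).
- We transfer every linear inequality between surpluses from independent to dependent features (Corollary 8).
- For hierarchical models, we bound the exponent of $\kappa$ by the Leray number plus one. We also show that the exponent two characterizes decomposable models (Theorem 10).

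## 2 RELATED WORK

**Interaction Structure under Independence.** The cut formula for independent features follows from the decomposition of Hoeffding (1948). It underlies the interaction networks of Hooker (2004), the superset importance of Liu and Owen (2006), and the FANOVA graphs of Muehlenstaedt et al. (2012).

**Functional Decomposition under Dependence.** Generalized decompositions are studied by Stone (1994), Hooker (2007), Chastaing et al. (2012), Il Idrissi et al. (2023) and Ferrere et al. (2026). Their components are not mutually orthogonal, so the component variances need not add up to approximation errors. Kuskova et al. (2026) compute such errors for product targets in three Gaussian variables. Comparing the feature density with a product density does give an approximate cut formula, with the supremum of the density ratio over its infimum as the factor. That factor is infinite for correlated Gaussians, and exponential in the dimension for an Ising chain.

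**Mixtures of Product Measures.** Our latent variable is the Hubbard–Stratonovich field, used as in Bauerschmidt and Bodineau (2019). Our assumption is a version of their spectral condition; see also Eldan et al. (2022). It is known that conditioning on this field approximately conserves *variance* and entropy (Chen and Eldan, 2022; Caputo et al., 2025). We show that it also conserves the distance to groupwise additive and hierarchical models. Chandrasekaran et al. (2026) bound the error of low-degree approximation in such models by noise sensitivity and influence. Those quantities do not vanish on the model class, whereas our comparison is two-sided. Gur et al. (2022) obtain approximate Hoeffding decompositions when the dependence is small in terms of the number of features.

**Analytic and Algebraic Tools.** Our key lemma uses the Bochner method. It can be viewed as a matrix-weighted Brascamp–Lieb inequality in the sense of Cordero-Erausquin (2019), with a conditional covariance as the weight. The new step is the curvature bound for this weight. The exact constant also uses an inequality of Cordero-Erausquin et al. (2004). Section 8 combines standard results on Stanley–Reisner rings with the classical Čech–de Rham argument. Its lower bound starts from the stress polynomials of Lee (1996).

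## 3 BACKGROUND

### 3.1 Notation

Let $X=(X_1,\dots,X_d)$ be the features, $Y$ a square-integrable target, and $f=\mathrm E(Y\mid X)$. We write $D=\{1,\dots,d\}$, $\mathcal P(D)$ for its power set, and $\bar J=D\setminus J$. The predictive power of $S\subseteq D$ is $v(S)=\mathrm{Var}(\mathrm E(Y\mid X_S))$. The Euclidean norm is $|\cdot|$, and the $L^2$ norm is $\|\cdot\|$.

A **hierarchical model** is a nonempty family $K\subseteq\mathcal P(D)$ that is closed under taking subsets. Its members are called **faces**. Its predictors form the space $\mathcal G_K=\sum_{F\in K}L^2(X_F)$. We identify a partition $\pi$ of $D$ with the model whose faces are the subsets of its groups.

### 3.2 Interaction Surplus and Cuts

The **surplus** over a model $K$ is the excess risk
$$\mathrm{Int}(K):=\inf_{g\in\mathcal G_K}\|f-g\|^2 .$$
For the partition $\{J,\bar J\}$, this is the interaction surplus of König et al. (2024). For the partition into single features, it is the excess risk of the best generalized additive model, written $\mathrm{Int}(\mathrm{GAM})$. For $K=\mathcal P(\bar J)$, it is the leave-covariates-out score $\mathrm{LOCO}_J=v(D)-v(\bar J)$.

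A **weighted hypergraph** assigns a weight $w_S\ge0$ to every nonempty $S\subseteq D$. Its **cut** is
$$\mathrm{cut}_w(K):=\sum_{S\notin K}w_S .$$
For independent features, $\mathrm{Int}=\mathrm{cut}_w$ when $w_S$ is the variance of the Hoeffding component of $f$ on $S$.

## 4 DEPENDENCE DESTROYS THE EXACT CUT STRUCTURE

The surpluses of two-group splits are nonnegative and symmetric in the two groups. In general, nothing else can be said about them (proof in Appendix A.1.2).

**Proposition 1 (Every Profile Occurs).** *Assign a number $c(J)=c(\bar J)\ge0$ to every nonempty $J\subsetneq D$. There are finitely-valued features and a target with $\mathrm{Int}(J,\bar J)=c(J)$ for all such $J$.*

That construction uses strong dependence. However, an exact cut representation already fails for arbitrarily weak Gaussian correlation.

**Example 2 (Two Pairs of Sensors).** Let $\kappa\ge1$. Let $a_\pm=(X_1\pm X_2)/\sqrt2$ and $b_\pm=(X_3\pm X_4)/\sqrt2$ be independent centered Gaussians. Give $a_+,b_+$ variance $\kappa$ and $a_-,b_-$ variance $1$, so that the covariance has condition number $\kappa$. For $Y=a_+b_+$, Appendix A.2 shows
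$$\mathrm{Int}(12|34)=\kappa^2,\qquad \mathrm{Int}(13|24)=\mathrm{Int}(14|23)=\frac{\kappa^2}{1+\kappa^2}.$$
Every hypergraph satisfies $\mathrm{cut}_w(12|34)\le\mathrm{cut}_w(13|24)+\mathrm{cut}_w(14|23)$. Hence, if any hypergraph satisfies $\mathrm{cut}_w\le\mathrm{Int}\le\Lambda\,\mathrm{cut}_w$ on these three splits, then
$$\Lambda\ge\frac{1+\kappa^2}{2}.$$
The example in the introduction has $\kappa=3$.

## 5 CONSTRUCTING THE INTERACTION HYPERGRAPH

We first specify the feature distributions that we cover.

**Definition 3 ($\kappa$-Coupled Features).** Let $\nu=\nu_1\otimes\dots\otimes\nu_d$ be a product probability measure. Let $\ell(x)=\sum_j\ell_j(x_j)$, where each $\ell_j$ takes values in $\mathbb R^n$ and has an everywhere finite Laplace transform under $\nu_j$. For $z\in\mathbb R^n$, let $\nu_z\propto e^{z\cdot\ell}\nu$ be the tilted probability measure. For $\kappa\ge1$, the features are *$\kappa$-coupled*, with coupling $(\nu,\ell)$, if
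$$P_X\propto e^{|\ell|^2/2}\,\nu\qquad\text{and}\qquad \mathrm{Cov}_{\nu_z}(\ell)\preceq(1-1/\kappa)\,I\quad\text{for all }z.$$

**Example 4 (Coupled Distributions).**

- Independent features are $1$-coupled, with $\ell=0$.
- Gaussian features with condition number $\kappa$ are $\kappa$-coupled. Center and scale them so that $I\preceq\Sigma\preceq\kappa I$, and take $\nu=\mathcal N(0,I)$ and $\ell(x)=(I-\Sigma^{-1})^{1/2}x$. Invertible transformations of single features preserve the definition, so Gaussian copulas with continuous marginals are also covered.
- Let $\psi_j(x_j)$ be unit vectors, such as signs or one-hot encodings, stacked into $\psi(x)$. The law $\propto e^{\psi^\top A\psi/2}\nu$ is $\kappa$-coupled if $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-1/\kappa$. Take $\ell=(A-\lambda_{\min}(A)I)^{1/2}\psi$. This covers high-temperature Ising and Potts models with arbitrary external fields.

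**Making the Features Independent.** Let $Z=\ell(X)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $(X,Y)$. The joint law of $(X,Z)$ is proportional to
$$e^{z\cdot\ell(x)-|z|^2/2}\,\nu(\mathrm dx)\,\mathrm dz. \tag{1}$$
Given $Z=z$, the features are therefore independent with law $\nu_z$. Put
$$\mathrm E_j=\mathrm E(\,\cdot\mid X_{\bar j},Z),\qquad \Pi_S=\prod_{j\in S}(I-\mathrm E_j)\prod_{j\notin S}\mathrm E_j .$$
The $\Pi_S$ give the Hoeffding decomposition conditional on $Z$. They are mutually orthogonal projections on $L^2(X,Z)$ that sum to the identity. Moreover, $\Pi_S$ annihilates every function of $(X_F,Z)$ unless $S\subseteq F$.

**Definition 5 (Interaction Hypergraph).** The *interaction hypergraph* of $f$, for a given coupling, has weights $w_S=\|\Pi_Sf\|^2$. We write $\mathrm{cut}$ for its cut function.

**Properties.** Cuts never overstate a surplus, and they approximate LOCO scores (proof in Appendix A.1.2). The second statement is the known conservation of variance, written in our notation.

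**Proposition 6 (Cuts Are Conservative).** *For $\kappa$-coupled features, $\mathrm{cut}(K)\le\mathrm{Int}(K)$ for every hierarchical model $K$. Moreover, $\mathrm{LOCO}_J\le\kappa\sum_{S\cap J\neq\emptyset}w_S$ for every $J$.*

## 6 RECOVERING THE SURPLUS FROM CUTS

Our main result is the converse bound for interactions. It is proved in Appendix A.1.3.

**Theorem 7 (Cut Representation of the Interaction Surplus).** *Let the features be $\kappa$-coupled. For every square-integrable target and every partition $\pi$ of $D$,*
$$\mathrm{cut}(\pi)\;\le\;\mathrm{Int}(\pi)\;\le\;\kappa^2\,\mathrm{cut}(\pi).$$

**Interpretation.** The cut is the excess risk of a groupwise additive model that may be refitted for every value of $Z$. The surplus is the excess risk of a single such model. The theorem says that the local models can be merged into one at a bounded cost.

Conservation of variance does not give this directly. The local model may change with $Z$, and its components may exchange arbitrary functions of $Z$ without changing their sum. We control both effects with a Poincaré inequality that holds modulo functions of $Z$ (Lemma 14). The residual of the merged model then has three orthogonal parts: terms across groups, terms within groups, and a function of $Z$. Relative to the cut, they cost at most $1$, $2(\kappa-1)$ and $(\kappa-1)^2$. These add up to $\kappa^2$.

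**Estimation.** If the coupling is known, cuts require no further model fits. Draw $Z$ given $X$, and then a fresh $X'\sim\nu_Z$. The double-difference formula of Liu and Owen (2006), applied conditionally on $Z$, gives
$$\mathrm{cut}(J,\bar J)=\tfrac14\,\mathrm E\Big[\big(f(X)-f(X'_J,X_{\bar J})-f(X_J,X'_{\bar J})+f(X')\big)^2\Big].$$
All four arguments have the law of $X$, so $f$ is never evaluated off the data distribution.

**Example 2 Continued (The Factor Is Attained).** Use the Gaussian coupling of Example 4. Given $Z$, the features have variance one. Since $f=\frac12(X_1+X_2)(X_3+X_4)$, the edges $13,14,23,24$ each have weight $1/4$. No other set of two or more features has positive weight. Thus $\mathrm{cut}(12|34)=1$, while $\mathrm{Int}(12|34)=\kappa^2$.

## 7 APPLYING THE CUT REPRESENTATION TO DIP

One hypergraph serves all partitions, so the factor $\kappa^2$ is paid only once, however many surpluses are compared (proof in Appendix A.1.3).

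**Corollary 8 (Transfer from Independent Features).** *Fix coefficients $a_\pi,b_\pi\ge0$. Suppose that $\sum_\pi a_\pi\mathrm{Int}(\pi)\le\sum_\pi b_\pi\mathrm{Int}(\pi)$ for all independent features and all targets. Then, for all $\kappa$-coupled features and all targets,*
$$\sum_\pi a_\pi\mathrm{Int}(\pi)\le\kappa^2\sum_\pi b_\pi\mathrm{Int}(\pi).$$

**Combining Splits.** A set is cut by the common refinement $\pi$ of $\pi_1,\dots,\pi_m$ only if it is cut by some $\pi_i$. Hence $\mathrm{Int}(\pi)\le\kappa^2\sum_i\mathrm{Int}(\pi_i)$. Splits with a small total surplus can therefore be imposed together.

**Certifying Additivity.** A set of two or more features is cut by at least two of the $d$ splits $(j,\bar j)$. It is cut by a uniformly random split with probability at least $1/2$. Consequently,
$$\mathrm{Int}(\mathrm{GAM})\le\frac{\kappa^2}{2}\sum_j\mathrm{Int}(j,\bar j)$$
and
$$\mathrm E_J\,\mathrm{Int}(J,\bar J)\le\mathrm{Int}(\mathrm{GAM})\le2\kappa^2\,\mathrm E_J\,\mathrm{Int}(J,\bar J).$$
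The lower bound holds because a GAM is additive across every split. The terms $\mathrm{Int}(j,\bar j)$ are the interaction bars in the DIP decomposition of LOCO.

**Finding a Good Split.** The function $J\mapsto\mathrm{cut}(J,\bar J)$ is symmetric and submodular. It can be minimized over nontrivial splits with $O(d^3)$ exact evaluations (Queyranne, 1998). By Theorem 7, the surplus of the minimizer is at most $\kappa^2$ times the smallest surplus.

## 8 OVERLAPPING GROUPS

Many interpretable models use overlapping groups, such as a list of selected feature pairs. The interaction hypergraph also approximates their excess risk. The exponent of $\kappa$ now depends on the shape of the model, viewed as a simplicial complex.

**Definition 9 (Leray Number).** The *Leray number* $L(K)$ is the smallest $L\ge0$ such that every induced subcomplex $K\cap\mathcal P(A)$ has vanishing reduced real homology in all dimensions $\ge L$.

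The Leray number is at most the size of the largest face, and it is zero exactly when $K=\mathcal P(F)$ for some $F$. It is at most one exactly when $K$ is **decomposable**, meaning that its faces are the cliques of a chordal graph on a subset of $D$ (Fröberg, 1990).

**Theorem 10 (Topology Controls the Cost of Dependence).** *For every hierarchical model $K\ne\mathcal P(D)$ there is a constant $C_K$, depending only on $K$, such that for all $\kappa$, all $\kappa$-couplings and all targets,*
$$\mathrm{cut}(K)\le\mathrm{Int}(K)\le C_K\,\kappa^{L(K)+1}\,\mathrm{cut}(K).$$
*The exponent cannot be lowered if $L(K)\le2$, or if $K$ is Cohen–Macaulay over $\mathbb R$. A bound of this form with exponent two holds if and only if $K$ is decomposable.*

The proof is in Appendices A.1.4 and A.1.5. The lower bounds concern the hypergraph of Definition 5, and they use only Gaussian features and polynomial targets. The proof also shows that $\mathcal G_K$ is closed, so the infimum defining $\mathrm{Int}(K)$ is attained.

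**Example 11 (Selected Pairwise Interactions).** Let $d\ge3$, and let the model contain all main effects and one pairwise term for each edge of a graph. If the graph is a forest, the optimal exponent is two. If it contains a cycle, the optimal exponent is three.

## 9 CONCLUSION

For Gaussian features and high-temperature pairwise models, all interaction surpluses describe one hypergraph up to a factor $\kappa^2$. This factor is optimal up to two, and it does not grow with the number of features or groups. For overlapping groups, decomposability marks exactly where the quadratic law ends.

All results are statements about the population, and three questions remain open. The best factor achievable by an arbitrary hypergraph lies between $(1+\kappa^2)/2$ and $\kappa^2$. The constant $C_K$ is not shown to be independent of the dimension. Finally, we have not determined the exact exponent for general models with $L(K)\ge3$ that are not Cohen–Macaulay.

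## A THEORY

### A.1 Proofs

Throughout, $\beta=1-1/\kappa$ and $\tau=\kappa\beta=\kappa-1$. For $B\subseteq D$, we write
$$\ell_B=\sum_{j\in B}\ell_j(X_j),\qquad \tilde\ell_B=\ell_B-\mathrm E(\ell_B\mid Z),\qquad C_B=\mathrm{Cov}(\ell_B\mid Z).$$
Conditional independence and Definition 3 give $C_B+C_{\bar B}\preceq\beta I$. In Appendices A.1.1–A.1.4, derivatives are taken in $z$, in the sense of distributions.

#### A.1.1 Necessary Lemmata

**Lemma 12 (Known Facts on Log-Concave Measures).** *Let $\mu=e^{-V}\mathrm dz$ be a probability measure on $\mathbb R^n$, with $V$ smooth and $\kappa^{-1}I\preceq\nabla^2V\preceq I$. For a vector field $s$, put $\nabla^*s=-\operatorname{div}s+\nabla V\cdot s$.*

1. *If $s$, $\nabla^*s$ and all $\partial_ks_l-\partial_ls_k$ are in $L^2(\mu)$, then so are all $\partial_ks_l$, and*
$$\int(\nabla^*s)^2\,\mathrm d\mu=\int\Big(\sum_{k,l}\partial_ks_l\,\partial_ls_k+s^\top\nabla^2V\,s\Big)\mathrm d\mu .$$
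2. *For $p\ge1$, every closed $p$-form $\omega\in L^2(\mu)$ equals $\mathrm d\eta$ for some $\eta$ with $\|\eta\|^2\le\kappa\|\omega\|^2$.*
3. *If $m,\nabla m\in L^2(\mu)$, then $\mathrm{Var}_\mu(m)\le\kappa\|\nabla m\|^2$. If also $\int\nabla m\,\mathrm d\mu=0$, the constant improves to $\kappa/2$.*

Parts 1 and 2 are the Weitzenböck identity for the Witten Laplacian and the resulting spectral gap $p/\kappa$ on $p$-forms; see Helffer (2002) for this framework. The identity is an integration by parts for compactly supported smooth fields. It extends to the stated domain by cutting off and mollifying.

Part 3 is due to Brascamp and Lieb (1976), and the improvement is due to Cordero-Erausquin et al. (2004). We recall the argument for the latter. Write $m-\int m=\nabla^*s$ with $s\in L^2(\mu)$ a gradient. Part 1 and the Poincaré inequality give $\mathrm{Var}(m)\ge\frac2\kappa\|s-\int s\|^2$. Also $\mathrm{Var}(m)=\int\nabla m\cdot(s-\int s)$, and Cauchy–Schwarz finishes the argument.

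**Lemma 13 (The Latent Field).** *Let $B\subseteq D$, $r\in L^2(X)$ and $u\in L^2(X,Z)$.*

1. *Given $X_B$, the field $Z$ has density proportional to $e^{z\cdot\ell_B-V_B(z)}$, where $\kappa^{-1}I+C_B\preceq\nabla^2V_B\preceq I$.*
2. *$\nabla\,\mathrm E(r\mid X_B,Z)=\mathrm E(r\,\tilde\ell_{\bar B}\mid X_B,Z)$.*
3. *$|\mathrm E(u\,\tilde\ell_{\bar B}\mid X_B,Z)|^2\le\beta\,\mathrm E(u^2\mid X_B,Z)$.*
4. *$\mathrm E\,\mathrm{Var}(r\mid X_B)\le\kappa\,\mathrm E\,\mathrm{Var}(r\mid X_B,Z)$.*
5. *If $g,c$ are measurable and $g(X)+c(Z)\in L^2$, then $g(X)\in L^2$. In particular, every $\ell_j(X_j)$ is in $L^2$.*

*Proof.* 1. By (1), $V_B(z)=|z|^2/2-\log\int e^{z\cdot\ell_{\bar B}}\mathrm d\nu$. Its Hessian is $I-C_{\bar B}$, and $C_{\bar B}\preceq\beta I-C_B$.

2. Since $e^{z\cdot\ell}\le e^{|z|^2/2}e^{|\ell|^2/2}$, the integral of $|r|e^{z\cdot\ell}$ over $x_{\bar B}$ is finite for all $z$ and almost every $x_B$. We may therefore differentiate under the integral.

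3. Take the inner product with a unit vector, and use Cauchy–Schwarz and $C_{\bar B}\preceq\beta I$.

4. Let $a=\mathrm E(r\mid X_B,Z)$. Parts 2 and 3, with $u=r-a$, give $\|\nabla a\|^2\le\beta\|r-a\|^2$. Apply Lemma 12.3 conditionally on $X_B$ to get
$$\mathrm E\,\mathrm{Var}(r\mid X_B)=\|r-a\|^2+\mathrm E\,\mathrm{Var}(a\mid X_B)\le(1+\kappa\beta)\|r-a\|^2=\kappa\|r-a\|^2.$$

5. Let $g^N$ be $g$ truncated to $[-N,N]$. Truncation does not increase conditional variances, so part 4 with $B=\emptyset$ gives $\mathrm{Var}(g^N)\le\kappa\|g+c\|^2$. By Fatou's lemma, $g(X)-g(X'')\in L^2$ for an independent copy $X''$. Fubini's theorem then gives $g\in L^2$. For the last claim, note that $\tilde\ell_j\in L^2$. ∎

The next lemma is the main analytic step. Fix $B$ and write $U=X_B$. Let $\mathcal T$ be the space of bounded measurable functions $a(u,z)$ that are $C^2$ in $z$, with bounded first and second derivatives. Define
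$$Ta=\nabla a-\mathrm E(\nabla a\mid Z).$$

**Lemma 14 (Poincaré Inequality Modulo Functions of the Field).** *For every $a\in\mathcal T$ there is $g\in L^2(U)$ with*
$$\mathrm E\,\mathrm{Var}(a-g\mid Z)\le\kappa\,\|Ta\|^2 .$$

*Proof.* View $T$ as a densely defined operator on $L^2(U,Z)$, and let $\mathcal R$ be the closure of its range. Every $s\in\mathcal R$ satisfies $\mathrm E(s\mid Z)=0$. For such $s$, define the matrix
$$M_{kl}=\mathrm E(\tilde\ell_{B,k}\,s_l\mid Z).$$
The map $s\mapsto M$ is bounded on $L^2$, because $C_B\preceq I$. Let $\mu_u$ be the law of $Z$ given $U=u$.

*Step 1: the curl of $s$.* If $s=T\psi$, differentiation gives
$$\partial_ks_l=\partial_k\partial_l\psi-\mathrm E(\partial_k\partial_l\psi\mid Z)-M_{kl}.$$
Hence
$$\partial_ks_l-\partial_ls_k=M_{lk}-M_{kl}. \tag{2}$$
An $L^2$-convergent sequence has a subsequence that converges in $L^2(\mu_u)$ for almost every $u$. So for every $s\in\mathcal R$, equation (2) holds in distributions for almost every $u$.

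*Step 2: a lower bound for the adjoint.* Let $s\in\mathcal R$ lie in the domain of $T^*$. We claim that
$$\|T^*s\|^2\ge\kappa^{-1}\|s\|^2. \tag{3}$$
Since $\mathrm E(s\mid Z)=0$, we have $\langle s,\nabla\psi\rangle=\langle T^*s,\psi\rangle$ for all $\psi\in\mathcal T$. Take $\psi=b(u)\chi(z)$, with $b$ bounded and $\chi$ in a countable dense family of test functions. This shows that $\nabla^*s=T^*s$ with respect to $\mu_u$, for almost every $u$.

Together with (2), this allows us to apply Lemma 12.1 for almost every $u$. The identity
$$\sum_{k,l}(\partial_ks_l)^2=\sum_{k,l}\partial_ks_l\,\partial_ls_k+\sum_{k<l}(\partial_ks_l-\partial_ls_k)^2$$
then shows that all $\partial_ks_l$ lie in $L^2(U,Z)$.

For a test function $\chi(z)$, integrating by parts under $\mu_u$ and using $\mathrm E(s\mid Z)=0$ gives
$$\mathrm E(\chi\,\partial_ks_l)=\mathrm E\big(s_l\,(-\partial_k\chi+\chi\,\partial_kV_B-\chi\,\ell_{B,k})\big)=-\mathrm E(\chi M_{kl}).$$
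Thus $H_{kl}:=\partial_ks_l+M_{kl}$ has conditional mean zero given $Z$. It is symmetric by (2). Averaging Lemma 12.1 over $u$ now yields
$$\|T^*s\|^2=\sum_{k,l}\|H_{kl}\|^2+\mathrm E\operatorname{tr}(M^2)+\mathrm E\big(s^\top\nabla^2V_B\,s\big). \tag{4}$$

The middle term can be negative. Let $U'$ be a conditionally independent copy of $U$ given $Z$, and use primes for evaluation at $(U',Z)$. By Cauchy–Schwarz,
$$\operatorname{tr}(M^2)=\mathrm E\big((\tilde\ell_B\cdot s')(\tilde\ell_B'\cdot s)\mid Z\big)\ge-\mathrm E\big((\tilde\ell_B'\cdot s)^2\mid Z\big)=-\mathrm E(s^\top C_B\,s\mid Z).$$
Lemma 13.1 states that $\nabla^2V_B-C_B\succeq\kappa^{-1}I$. So (4) implies (3).

*Step 3: duality.* The operator $T^*$ is closed and has kernel $\mathcal R^\perp$. By (3), its range is closed. We can therefore write $a=h+\psi$, where $h=T^*s$ for some $s\in\mathcal R$, and $\psi$ is orthogonal to the range of $T^*$. Then
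$$\|h\|^2=\langle a,T^*s\rangle=\langle Ta,s\rangle\le\sqrt\kappa\,\|Ta\|\,\|h\|.$$

It remains to identify $\psi$. Orthogonality to the range of $T^*$ means that $(\psi,0)$ lies in the closure of the graph of $T$. Choose $\psi_i\in\mathcal T$ with $\psi_i\to\psi$ and $T\psi_i\to0$. Along a subsequence, both limits hold in $L^2_{\rm loc}(\mathrm dz)$ for almost every $u$. For two such values $u,u_0$,
$$\nabla\big(\psi_i(u,\cdot)-\psi_i(u_0,\cdot)\big)=T\psi_i(u,\cdot)-T\psi_i(u_0,\cdot)\to0 .$$
Hence $\psi(u,\cdot)-\psi(u_0,\cdot)$ is constant, so $\psi=g(U)+c(Z)$. By Lemma 13.5, $g\in L^2$. Finally,
$$\mathrm E\,\mathrm{Var}(a-g\mid Z)\le\|h\|^2\le\kappa\|Ta\|^2. \qquad∎$$

#### A.1.2 Proofs of Propositions 1 and 6

*Proof of Proposition 1.* Take independent uniform signs $\xi_A$, one for each nonempty $A\subsetneq D$. Let $X_j$ encode $(\xi_A)_{A\ni j}$. Set
$$Y=\sum_{\{A,\bar A\}}\sqrt{c(A)}\;\xi_A\,\xi_{\bar A},$$
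where the sum runs over unordered splits.

Fix $J$. If $\{A,\bar A\}\ne\{J,\bar J\}$, then one of $J,\bar J$ meets both $A$ and $\bar A$. The corresponding term is a function of that group alone. The remaining term $\sqrt{c(J)}\,\xi_J\xi_{\bar J}$ has conditional mean zero given $X_J$ and given $X_{\bar J}$. It is therefore orthogonal to all groupwise additive predictors, and its squared norm is $c(J)$. ∎

*Proof of Proposition 6.* If $g\in\mathcal G_K$ and $S\notin K$, then $\Pi_Sg=0$. Hence
$$\mathrm{cut}(K)=\sum_{S\notin K}\|\Pi_S(f-g)\|^2\le\|f-g\|^2.$$
The bound on $\mathrm{LOCO}_J$ is Lemma 13.4 with $B=\bar J$. ∎

#### A.1.3 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* The lower bound is Proposition 6. Both $\mathrm{Int}(\pi)$ and $\mathrm{cut}(\pi)$ are continuous in $f\in L^2$, so we may assume that $f$ is bounded. Let
$$Q=\sum_{B\in\pi}\ \sum_{\emptyset\ne S\subseteq B}\Pi_S .$$
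For any $g\in\mathcal G_\pi$, put $r=f-g$ and $m=\mathrm E(r\mid Z)$. Orthogonality gives
$$\mathrm{Int}(\pi)\le\mathrm{Var}(r)=\mathrm{cut}(\pi)+\|Qr\|^2+\mathrm{Var}(m). \tag{5}$$
We choose $g$ to control the last two terms.

*Terms within groups.* For $B\in\pi$, let $a_B=\mathrm E(f\mid X_B,Z)$. Its gradient is given by Lemma 13.2, and its Hessian is $\mathrm E\big((f-a_B)\tilde\ell_{\bar B}\tilde\ell_{\bar B}^\top\mid X_B,Z\big)$. Both are bounded, so $a_B\in\mathcal T$.

Since $\tilde\ell_{\bar B}=\sum_{j\notin B}\tilde\ell_j$, only the components $\Pi_Sf$ with $|S\setminus B|=1$ contribute to $\nabla a_B$. Those with $S\cap B=\emptyset$ contribute a function of $Z$. The others contribute a term with conditional mean zero given $Z$. Therefore
$$Ta_B=\mathrm E(u_B\,\tilde\ell_{\bar B}\mid X_B,Z),\qquad u_B=\sum_{|S\setminus B|=1,\ S\cap B\ne\emptyset}\Pi_Sf .$$
Every set $S$ in this sum meets exactly two groups, one of which is $B$. It is thus cut by $\pi$, and it occurs for at most two choices of $B$. By Lemma 13.3,
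$$\sum_B\|Ta_B\|^2\le\beta\sum_B\|u_B\|^2\le2\beta\,\mathrm{cut}(\pi).$$
Let $g_B$ be the function that Lemma 14 provides for $a_B$, and let $g^0=\sum_Bg_B$. Then
$$\|Q(f-g^0)\|^2=\sum_B\mathrm E\,\mathrm{Var}(a_B-g_B\mid Z)\le2\tau\,\mathrm{cut}(\pi). \tag{6}$$

*The function of $Z$.* By Lemma 13.5, $\theta\cdot\ell\in\mathcal G_\pi$ for every $\theta\in\mathbb R^n$. Choose $\theta$ to minimize $\|Q(f-g^0-\theta\cdot\ell)\|^2$, and set $g=g^0+\theta\cdot\ell$. By (6), $\|Qr\|^2\le2\tau\,\mathrm{cut}(\pi)$.

Since $Q\ell=\tilde\ell_D$, the normal equations read $\mathrm E((Qr)\,\tilde\ell_D)=0$. By Lemma 13.2,
$$\nabla m=\mathrm E(r\,\tilde\ell_D\mid Z)=\mathrm E((Qr)\,\tilde\ell_D\mid Z).$$
So $\mathrm E\nabla m=0$, and the improved constant of Lemma 12.3 applies. With Lemma 13.3,
$$\mathrm{Var}(m)\le\frac\kappa2\|\nabla m\|^2\le\frac\tau2\|Qr\|^2\le\tau^2\,\mathrm{cut}(\pi).$$
Substituting into (5) gives $\mathrm{Int}(\pi)\le(1+2\tau+\tau^2)\,\mathrm{cut}(\pi)=\kappa^2\,\mathrm{cut}(\pi)$. ∎

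*Proof of Corollary 8.* Apply the hypothesis to independent signs and $Y=\prod_{j\in S}X_j$. This gives $\sum_\pi a_\pi1[\pi\text{ cuts }S]\le\sum_\pi b_\pi1[\pi\text{ cuts }S]$. Multiply by $w_S$, sum over $S$, and apply Theorem 7 on both sides. ∎

#### A.1.4 Proof of the Upper Bound in Theorem 10

Write $L=L(K)$. Below, $C$ denotes constants that depend only on $K$ and on the degree of a differential form. Only degrees up to $L+2$ are needed.

**A resolution of the model.** Consider the monomial ideal generated by the products $\prod_{j\notin F}t_j$, for $F\in K$. The dual Hochster formula describes its minimal multigraded free resolution (Miller and Sturmfels, 2005, Corollary 1.40). All generators have multidegree $\bar F$ for some $F\in K$. In homological degree $i$, their number is $\dim\tilde H_{i-1}(\operatorname{link}_KF;\mathbb R)$. Links and induced subcomplexes define the same Leray number (Kalai and Meshulam, 2006), so the resolution has length $L$.

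Setting all $t_j=1$ gives finite-dimensional spaces $W_i=\bigoplus_{F\in K}W_{i,F}$ and a complex
$$0\to W_L\xrightarrow{\delta}\cdots\xrightarrow{\delta}W_0\xrightarrow{\delta}W_{-1}=\mathbb R\to0 .$$
For $S\subseteq D$ and $i\ge0$, let $W_i^S=\bigoplus_{F\supseteq S}W_{i,F}$. Let $W_{-1}^S$ be $\mathbb R$ if $S\in K$, and $0$ otherwise. The spaces $W^S_i$ form the part of the resolution in multidegree $\bar S$, so they form an exact subcomplex. We can therefore fix linear maps $\sigma_S:W_i\to W_{i+1}^S$ with
$$\delta\sigma_Sy=y\qquad\text{for all }y\in W_i^S\cap\ker\delta.$$
We also fix inner products that make the summands $W_{i,F}$ orthogonal.

**Differential forms.** Let $\Omega_i^p$ be the space of square-integrable $W_i$-valued $p$-forms in $z$, with coefficients depending on $(x,z)$, such that $\Pi_S\omega$ takes values in $W_i^S$ for every $S$. For $i\ge0$, this condition says that the $W_{i,F}$-component depends only on $(x_F,z)$. The map $\delta$ sends $\Omega^p_i$ to $\Omega^p_{i-1}$ and commutes with the exterior derivative $\mathrm d$. We use two facts.

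(a) If $i\ge0$ and $p\ge1$, every closed $\omega\in\Omega_i^p$ equals $\mathrm d\zeta$ for some $\zeta\in\Omega_i^{p-1}$ with $\|\zeta\|^2\le\kappa\|\omega\|^2$. To see this, apply Lemma 12.2 to the $W_{i,F}$-component for each value of $x_F$, which Lemma 13.1 permits. Take the solution of least norm, which is measurable in $x_F$.

(b) If $\omega$ and $\mathrm d\omega$ are square-integrable, the product rule gives
$$\mathrm d\,\mathrm E_j\omega=\mathrm E_j\,\mathrm d\omega+\mathrm E_j(\tilde\ell_j\wedge\omega),$$
where $\tilde\ell_j$ is read as a 1-form. By Lemma 13.3 with $\bar B=\{j\}$, the last term has norm at most $\sqrt{p+1}\,\|\omega\|$. Hence every $\Pi_S$ preserves the domain of $\mathrm d$, and $\|(\mathrm d\Pi_S-\Pi_S\mathrm d)\omega\|\le C\|\omega\|$.

**Claim.** *Let $-1\le i\le L$, and let $\omega\in\Omega_i^p$ satisfy $\mathrm d\omega=0$ and $\delta\omega=0$.*

1. *If $i<L$, then $\omega=\delta\alpha$ for a closed $\alpha\in\Omega_{i+1}^p$ with $\|\alpha\|^2\le C\kappa^{L-i-1}\|\omega\|^2$.*
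2. *If $p\ge1$, then $\omega=\mathrm d\eta$ for some $\eta\in\Omega_i^{p-1}$ with $\delta\eta=0$ and $\|\eta\|^2\le C\kappa^{L-i}\|\omega\|^2$.*

We use downward induction on $i$. For $i=L$, the map $\delta$ is injective, so $\omega=0$.

Let $i<L$, and put $\alpha_0=\sum_S\sigma_S\Pi_S\omega\in\Omega_{i+1}^p$. Then $\delta\alpha_0=\omega$. By (b) and $\mathrm d\omega=0$, we have $\|\alpha_0\|+\|\mathrm d\alpha_0\|\le C\|\omega\|$. The form $\mathrm d\alpha_0\in\Omega_{i+1}^{p+1}$ is closed, and $\delta\,\mathrm d\alpha_0=\mathrm d\omega=0$. Part 2 at level $i+1$ gives $\gamma\in\Omega_{i+1}^p$ with
$$\mathrm d\gamma=\mathrm d\alpha_0,\qquad\delta\gamma=0,\qquad\|\gamma\|^2\le C\kappa^{L-i-1}\|\omega\|^2.$$
Then $\alpha=\alpha_0-\gamma$ proves part 1. If $p\ge1$, write $\alpha=\mathrm d\zeta$ using (a). Then $\eta=\delta\zeta$ proves part 2.

**Merging the local models.** Let $\Pi_K=\sum_{S\in K}\Pi_S$ and $r=f-\Pi_Kf$, so that $\|r\|^2=\mathrm{cut}(K)$. Put $\omega=\mathrm d\Pi_Kf$, which exists by (b) because $\mathrm df=0$. Each $\Pi_Sf$ is a function of $(X_S,Z)$, and so is its derivative. Hence $\omega=\Pi_K\omega\in\Omega_{-1}^1$. Since $\omega=-\mathrm dr$ and $\Pi_Kr=0$,
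$$\omega=(\mathrm d\Pi_K-\Pi_K\mathrm d)\,r,\qquad\text{so}\qquad\|\omega\|\le C\|r\|.$$

Part 2 of the claim gives $\eta\in\Omega_{-1}^0$ with $\mathrm d\eta=\omega$ and $\|\eta\|^2\le C\kappa^{L+1}\|r\|^2$. The function $g=\Pi_Kf-\eta$ is a closed element of $\Omega^0_{-1}$. By part 1, $g=\delta\alpha$ for a closed $\alpha\in\Omega_0^0$. The components of $\alpha$ do not depend on $z$, so they lie in the spaces $L^2(X_F)$ with $F\in K$. Thus $g\in\mathcal G_K$. Since $r$ and $\eta$ are orthogonal,
$$\mathrm{Int}(K)\le\|f-g\|^2=\|r\|^2+\|\eta\|^2\le C_K\,\kappa^{L+1}\,\mathrm{cut}(K).$$
If $\mathrm{cut}(K)=0$, this gives $f=g\in\mathcal G_K$. So $\mathcal G_K$ is the kernel of $I-\Pi_K$ on $L^2(X)$, and it is closed. ∎

#### A.1.5 Proof of the Lower Bounds in Theorem 10

We say that $K$ *needs exponent $q$* if there is $c>0$ such that, for every $\kappa\ge1$, some $\kappa$-coupling and some target satisfy $\mathrm{Int}(K)>0$ and $\mathrm{Int}(K)\ge c\,\kappa^q\,\mathrm{cut}(K)$.

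It suffices to show this for an induced subcomplex $K\cap\mathcal P(A)$. Indeed, let the target depend only on $X_A$, and set $\ell_j=0$ for $j\notin A$. The features outside $A$ are then independent of $(X_A,Z)$. Averaging over them shows that $K$ and $K\cap\mathcal P(A)$ have the same surplus and the same cut.

**Lemma 15 (Minimal Non-Faces).** *If $A$ is a minimal non-face of $K$, then $K$ needs exponent $|A|$.*

*Proof.* Take $\nu=\mathcal N(0,I)$, $\ell(x)=\sqrt\beta\,x_A$ and $f=\prod_{j\in A}x_j$. Then $X_A\sim\mathcal N(0,\kappa I)$, so $\mathrm{Int}(K)=\kappa^{|A|}$. Given $Z$, the features have variance one, so $\mathrm{cut}(K)=w_A=1$. ∎

This coupling is wasteful, since the features are independent. If extra features are allowed, $\kappa$ can be made the true condition number. Give each $j\in A$ a correlated twin as in Example 2, which neither the model nor the target uses. The ratio of surplus to cut is then $((\kappa+1)/2)^{|A|}$.

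**Lemma 16 (Invariant Polynomials).** *Let $\Theta\subseteq\mathbb R^d$ be a subspace whose coordinate projection onto $\mathbb R^F$ is surjective for every $F\in K$. Let $\phi\neq0$ be a homogeneous polynomial of degree $q\ge1$ that is invariant under translation by $\Theta$. Suppose that each monomial of $\phi$ is supported on a face of $K$. Then $K$ needs exponent $q+1$.*

*Proof.* Choose $e$ with $\phi(e)\ne0$. Then $e\notin\Theta$, so there is a linear form $t$ with $t(e)=1$ that vanishes on $\Theta$. Let $P$ be the orthogonal projection onto $\mathcal E=\Theta+\mathbb Re$.

Take $\nu=\mathcal N(0,I)$ and $\ell(x)=\sqrt\beta Px$, so that $X\sim\mathcal N(0,I+\tau P)$. Then $X=y+\xi$, where $y=\sqrt\beta PZ\sim\mathcal N(0,\tau P)$, and $\xi\sim\mathcal N(0,I)$ is independent of $Z$. Let $N$ be the number of faces of $K$, and define
$$f(x)=\int_0^{t(x)}\phi(x-se)\,s^N\,\mathrm ds .$$
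This polynomial is $\Theta$-invariant and homogeneous of degree $m=N+q+1$. It satisfies $f(e)=\phi(e)\int_0^1(1-s)^qs^N\mathrm ds\neq0$.

*The cut is small.* Let $g_y(x)=\int_0^{t(y)}\phi(x-se)\,s^N\mathrm ds$. Its monomials in $x$ are supported on faces, and its coefficients are functions of $Z$. Hence $\mathrm{cut}(K)\le\|f(X)-g_y(X)\|^2$. Since $y-t(y)e\in\Theta$,
$$f(X)-g_y(X)=\int_0^{t(\xi)}\phi(\xi-se)\,(t(y)+s)^N\,\mathrm ds .$$
This is a fixed polynomial in $(\xi,t(y))$ of degree at most $N$ in $t(y)$. Thus $\mathrm{cut}(K)\le C\kappa^N$.

*The surplus is large.* For each $F\in K$, surjectivity gives a vector $v_F\in e+\Theta$ that vanishes on $F$. Consider the differential operator $\Delta=\partial_e^{\,q+1}\prod_{F\in K}\partial_{v_F}$ in $x$, which has order $m$. Let $\varrho$ be the density of $X$, and put $h=(-1)^m(\Delta\varrho)/\varrho$.

The factor $\partial_{v_F}$ shows that $\Delta\varrho$ integrates to zero over $x_{\bar F}$. So $h$ is orthogonal to $\mathcal G_K$. All directions in $\Delta$ lie in $\mathcal E$, the eigenspace on which $X$ has variance $\kappa$. By scaling, $\|h\|^2$ is a constant times $\kappa^{-m}$. Integration by parts and $\Theta$-invariance give
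$$\mathrm E(fh)=\Delta f=\partial_e^{\,m}f=m!\,f(e).$$
Therefore $\mathrm{Int}(K)\ge\mathrm E(fh)^2/\|h\|^2\ge c\,\kappa^{N+q+1}$. ∎

**Non-decomposable models.** Such a model has a minimal non-face of size at least three, or an induced chordless cycle of length $m\ge4$. In the first case, Lemma 15 shows that it needs exponent three. In the second case, index the cycle by $\mathbb Z/m$ and take
$$\phi(x)=\sum_jx_jx_{j+1}-\cos(2\pi/m)\sum_jx_j^2 .$$
The kernel $\Theta$ of this quadratic form is spanned by $(\cos(2\pi j/m))_j$ and $(\sin(2\pi j/m))_j$. It projects onto every pair of adjacent coordinates, because $\sin(2\pi/m)\ne0$. Lemma 16 with $q=2$ again gives exponent three. Together with the upper bound for $L\le1$, this characterizes decomposable models.

**Models with $L\le2$.** If $L=0$ and $K\ne\mathcal P(D)$, there is a minimal non-face of size one. If $L=1$, there is one of size two. Lemma 15 settles both cases. If $L=2$, the model is not decomposable, so it needs exponent three.

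**Cohen–Macaulay models.** Assume $L\ge1$. Choose a linear system of parameters $\theta$ for the Stanley–Reisner ring $\mathbb R[K]$, and let $\Theta$ be the span of its coefficient vectors. Then $\Theta$ projects onto $\mathbb R^F$ for every face $F$ (Stanley, 1996, Lemma III.2.4).

The Castelnuovo–Mumford regularity of $\mathbb R[K]$ is $L$ (Kalai and Meshulam, 2006). For a Cohen–Macaulay ring, the regularity is the top degree of $\mathbb R[K]/(\theta)$. This quotient is therefore nonzero in degree $L$. Letting polynomials act by differentiation, we obtain a nonzero form $\phi$ of degree $L$ that is annihilated by the derivatives along $\Theta$ and by $\prod_{j\in S}\partial_j$ for all $S\notin K$. Lemma 16 shows that $K$ needs exponent $L+1$. ∎

### A.2 Examples

**Example 2.** The target $f=a_+b_+$ has conditional mean zero given $(X_1,X_2)$ and given $(X_3,X_4)$. Hence $\mathrm{Int}(12|34)=\|f\|^2=\kappa^2$.

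For the split $13|24$, note that $X_1X_3+X_2X_4=a_+b_++a_-b_-$ is groupwise additive. Put
$$h=f-\frac{\kappa^2}{1+\kappa^2}\,(X_1X_3+X_2X_4)=\frac{a_+b_+-\kappa^2a_-b_-}{1+\kappa^2}.$$
Gaussian regression gives
$$\mathrm E(a_+\mid X_1)=\kappa\,\mathrm E(a_-\mid X_1),\qquad\mathrm E(a_+\mid X_2)=-\kappa\,\mathrm E(a_-\mid X_2),$$
and likewise for $b_\pm$ given $X_3$ and $X_4$. The two pairs of sensors are independent, so $\mathrm E(h\mid X_1,X_3)=\mathrm E(h\mid X_2,X_4)=0$. Thus $h$ is the residual of the best groupwise additive predictor, and
$$\mathrm{Int}(13|24)=\|h\|^2=\frac{\kappa^2+\kappa^4}{(1+\kappa^2)^2}=\frac{\kappa^2}{1+\kappa^2}.$$
Exchanging $X_3$ and $X_4$ gives the same value for the split $14|23$.
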